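# Learning From Multi-Dimensional Partial Labels: A Treedepth, Pathwidth and Treewidth Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multi-dimensional partial label learning (MDPL), each of $d$ correlated labels is hidden in a candidate set. Suppose that each set is independently a singleton with an unknown, instance-dependent probability of at least $\rho$. Empirical risk minimization then pays only a factor $1/\rho$ in sample size. We determine what a computationally bounded learner of large-margin linear models must pay, for every minor-closed class of label interaction graphs of bounded treewidth. There are three cases. Up to polynomial factors in the model size, the price is $\rho^{-O(1)}$ for bounded treedepth, $\rho^{-\Theta(\log(1/\rho))}$ for the remaining classes of bounded pathwidth, and $\rho^{-\Theta(\log d)}$ for all others. One perceptron, which never estimates the annotator, attains all three upper bounds. The lower bounds hold for improper learners under the subexponential Learning With Errors assumption. For trees, they match the leading constant in the exponent.

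## 1 Introduction

Multi-dimensional classification (MDC) predicts several class variables at once, such as the tags of a sentence or the attributes of an image. Its models rely on correlations between labels, and its training algorithms usually need complete label vectors, which are expensive to collect.

Wang *et al.* [2020] introduced MDPL, where the annotator supplies one candidate set per dimension. They gave a sufficient condition for empirical risk minimization (ERM) to learn dependent labels. Their method enumerates all label combinations, and they left scalability open. Replacing the enumeration by a chain or a tree makes prediction easy, but the training problem is non-convex. So which label correlations can be learned efficiently from partial labels?

We study annotators who resolve each dimension, meaning that they narrow it to one label, with probability at least $\rho$. This probability may depend arbitrarily on the instance and its labels. For example, an annotator may always tag common words and seldom tag rare ones. Table 1 gives the answer.

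| Minor-closed class of interaction graphs | Example | Price of partial labels |
|---|---|---|
| Bounded treedepth | stars | $\rho^{-O(1)}$ |
| Bounded pathwidth, unbounded treedepth | chains | $\rho^{-\Theta(\log(1/\rho))}$ |
| Bounded treewidth, unbounded pathwidth | trees | $\rho^{-\Theta(\log d)}$ |

*Table 1: The cost of learning, up to polynomial factors in the model size. With unlimited computation, a factor $1/\rho$ in sample size suffices in every row.*

Our main contribution is this classification. On the positive side, every bounded-treewidth model is learnable in polynomial time for every constant $\rho>0$. On chains, the mistake bound is then within a factor $d\operatorname{polylog}d$ of the fully supervised perceptron bound. On the negative side, no learner for chains is polynomial in $1/\rho$, and trees are much harder than chains. This holds even though both admit linear-time inference and both have worst-case treedepth $\log_2d+O(1)$.

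## 2 Related Work

### 2.1 Multi-Dimensional Classification

Binary relevance treats the dimensions separately, while class powerset treats each label vector as a class [Read *et al.*, 2014]. Graph-structured linear models lie between the two. With complete labels, they are learned by the structured perceptron [Collins, 2002]. Our analysis uses its potential argument, together with the observation that an update only needs a violated comparison [Huang *et al.*, 2012]. The telescoping step is analogous to the performance difference lemma [Kakade and Langford, 2002].

The graph parameters in Table 1 come from structural graph theory [Robertson and Seymour, 1983; 1986; Nešetřil and Ossona de Mendez, 2012]. The same three parameters classify the space complexity of conjunctive queries [Chen and Müller, 2013].

### 2.2 Partial Label Learning

Statistical guarantees under a small ambiguity degree are due to Cour *et al.* [2011] and Liu and Dietterich [2014]. Wang *et al.* [2020] treat several dimensions, and Cabannes *et al.* [2020] prove consistency for structured outputs. The closest algorithms are the transductive perceptron of Fernandes and Brefeld [2011] and the large-margin method of Lou and Hamprecht [2012]. Both complete the annotation with the current model, and the latter is guaranteed to reach only a stationary point. We know of no earlier polynomial mistake bound for chains or trees under an unknown instance-dependent annotator.

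Recent work finds statistical and computational obstacles when features or Gaussian observations are missing [Verchand *et al.*, 2026; Caramanis *et al.*, 2026; Kou *et al.*, 2026]. It does not concern interactions between labels.

Our lower bounds hide a periodic set along a secret direction. This idea comes from [Diakonikolas *et al.*, 2017; Bruna *et al.*, 2021], and was used for noisy halfspaces in [Diakonikolas *et al.*, 2022; Tiegel, 2023]. We build a hierarchy of such sets and realize it by a tree-structured model. The hierarchy follows a pursuit strategy in the spirit of [Seymour and Thomas, 1993].

## 3 Learning Framework

Let $V=\{1,\dots,d\}$. Dimension $v$ has a class space $\mathcal C_v$ with at most $k$ labels. Let $G$ be a known graph on $V$. A linear model has a vector $w_{K,a}\in\mathbb R^m$ for each clique $K$ of $G$ and each labeling $a$ of $K$. It predicts

$$h_w(x)=\arg\max_{y\in\prod_v\mathcal C_v}\langle w,\Phi(x,y)\rangle,\qquad \langle w,\Phi(x,y)\rangle=\sum_K\langle w_{K,y_K},x\rangle .$$

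All ties are broken lexicographically. The edgeless graph gives binary relevance, and the complete graph gives class powerset.

An example is a triple $(x,Y,S)$ with $Y_v\in S_v\subseteq\mathcal C_v$. The learner sees only $(x,S)$. Dimension $v$ is *resolved* if $|S_v|=1$. For $B\ge1$ and $0<\rho\le1/2$, a *$(B,\rho)$-task* is a distribution of examples with two properties.

* **Margin.** There are $u$ and $r$ with $r\|u\|\le B$ such that, almost surely, $\|\Phi(x,y)-\Phi(x,y')\|\le r$ for all $y,y'$, and $\langle u,\Phi(x,Y)-\Phi(x,y)\rangle\ge1$ for all $y\ne Y$.
* **Resolution.** Given $(x,Y)$, the dimensions are resolved independently, each with probability at least $\rho$.

These tasks are statistically easy. The partial Hamming loss $\frac1d\sum_v\Pr[h(x)_v\notin S_v]$ is at least $\rho$ times the Hamming loss $\frac1d\sum_v\Pr[h(x)_v\ne Y_v]$. This is the condition of [Wang *et al.*, 2020]. If $w$ has $N$ coordinates, its predictions on $T$ inputs are determined by the signs of at most $Tk^{2d}$ linear forms, so they take at most $(2Tk^{2d}+1)^N$ values. By the growth-function bound of [Blumer *et al.*, 1989], ERM reaches Hamming loss $\epsilon$ from $\tilde O(Nd\log k/(\rho\epsilon))$ examples.

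A price $\Pi(d,\rho)$ is *attainable* for a graph class $\mathcal G$ if some learner reaches expected Hamming loss at most $\epsilon$ on all $(B,\rho)$-tasks over all $G\in\mathcal G$ in time

$$\operatorname{poly}(d,m,k,B,1/\epsilon,\text{bit length})\cdot\Pi(d,\rho).$$

The polynomial may depend on $\mathcal G$. The learner may output any classifier, and its time includes one evaluation of that classifier.

Our lower bounds use Learning With Errors (LWE) [Regev, 2009] in its short-secret form [Applebaum *et al.*, 2009]. Let $\chi$ be the discrete Gaussian of parameter $3\sqrt n$, truncated to $[-n,n]$. For a secret $z\sim\chi^n$, an LWE sample is $(a,\langle a,z\rangle+e\bmod Q)$, with $a$ uniform in $\mathbb Z_Q^n$ and $e\sim\chi$.

**Assumption (subexponential LWE).** There is $\delta>0$ such that, for all large $n$ and all primes $Q\in[n^3,2^{n^\delta}]$, no circuit of size $2^{n^\delta}$ distinguishes a sequence of LWE samples from uniform samples with advantage $1/4$.

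## 4 Efficient Learnability of MDPL

A minor-closed class has bounded treedepth, pathwidth or treewidth exactly when it omits some path, some tree or some planar graph, respectively [Nešetřil and Ossona de Mendez, 2012; Robertson and Seymour, 1983; 1986]. On planar graphs, even computing $h_w(x)$ is NP-hard [Barahona, 1982], so we consider bounded treewidth. Tree and path decompositions of bounded width can then be found in polynomial time whenever they exist [Bodlaender, 1996]. Dynamic programming maximizes the score in polynomial time, with any chosen coordinates fixed.

**Theorem 1.** *Let $\mathcal G$ be a minor-closed class of bounded treewidth. The positive statements below are unconditional, and the negative ones assume subexponential LWE.*

*(a) If $\mathcal G$ omits some path, then $\rho^{-O(1)}$ is attainable.*

*(b) If $\mathcal G$ contains all paths but omits some tree, then $\exp(O(\log^2(1/\rho)))$ is attainable, and $\exp(o(\log^2(1/\rho)))$ is not.*

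*(c) If $\mathcal G$ contains all trees, then $\rho^{-O(\log 2d)}$ is attainable, and $\rho^{-1-\log_2d}$ suffices for forests. The price $\rho^{-(1-\eta)\log_2d}f(\rho)$ is not attainable for any $\eta\in(0,1]$ and any $f$ with $\log f(\rho)\le\rho^{-o(1)}$.*

Here $o(\cdot)$ refers to $\rho\to0$. In particular, the price in (b) is not attainable in case (c).

### 4.1 Upper Bounds

Completing an annotation with the current model can produce a harmful update. We will show that the harm is a sum of errors on smaller regions. Giving those regions larger weights outweighs it in expectation, whatever the annotator does.

For $C\subseteq V$, let $\partial C$ be its set of neighbors outside $C$. Call sets *separated* if they are pairwise disjoint and no edge joins two of them.

A *plan* $\mathcal R$ is a rooted forest whose nodes, called *regions*, are labeled by nonempty subsets of $V$. The roots form a separated partition of $V$. Depending only on the set of resolved dimensions, each region $C$ may *fire*. It then *selects* some of its children, which must be separated subsets of $C$. The rest of $C$ is called the *cut*. A region may fire only when $\partial C$ and its cut are resolved. It need not wait for its parent to fire.

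The plan has *rate* $\beta\le1$ if, whenever the dimensions are resolved independently with probabilities at least $\rho$, each root fires with probability at least $\beta$ and each other region satisfies

$$\Pr[C\text{ fires}]\ge\beta\Pr[\text{the parent of }C\text{ fires and selects }C].\tag{1}$$

Roots have depth 1, and the *height* $\ell$ is the largest depth.

Fix the current weights $w$ and an example, and omit $x$ from $\Phi$. Let $Y^C$ be the highest-scoring labeling that agrees with $Y$ outside $C$. If $C$ fires, let $\bar Y^C$ agree with $Y^{C'}$ on each selected child $C'$, and with $Y$ elsewhere. Our algorithm starts from $w=0$, predicts $h_w(x)$, and updates

$$w\leftarrow w+\hat g,\qquad \hat g=\sum_{C\text{ fires}}\lambda_Cg_C,\tag{2}$$

where

$$g_C=\Phi(\bar Y^C)-\Phi(Y^C),\qquad\lambda_C=\Big(\frac{1+1/\ell}{\beta}\Big)^{\operatorname{depth}(C)}.$$

Cliques that miss $C$ cancel in $g_C$, and all others lie in $C\cup\partial C$. Hence $g_C$ depends on $Y$ only through $\partial C$ and the cut, and the learner can compute it.

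**Lemma 1.** *On any $(B,\rho)$-task, the expected total number of rounds with $h_w(x)\ne Y$ is at most $3(\ell+1)|\mathcal R|\beta^{-\ell}B^2$.*

*Proof.* Condition on the past and on $(x,Y)$. Put $\Delta_C=\Phi(Y)-\Phi(Y^C)$ and $E_C=\mathbb I(Y^C\ne Y)$. The margin gives $\langle u,\Delta_C\rangle\ge E_C$. No clique meets two selected children, so

$$g_C=\Delta_C-\sum_{C'\text{ selected by }C}\Delta_{C'}.\tag{3}$$

Optimality of $Y^C$ gives $\langle w,g_C\rangle\le0$. If $Y^C=Y$, lexicographic tie-breaking gives $Y^{C'}=Y$ for every $C'\subseteq C$. Therefore $\|g_C\|\le rE_C$.

Let $p_C$ be the probability that $C$ fires. By (3), $\mathbb E\hat g=\sum_C\nu_C\Delta_C$. For a root, $\nu_C=\lambda_Cp_C\ge1$. For any other region, (1) gives

$$\nu_C\ge\lambda_Cp_C-\lambda_{\operatorname{parent}(C)}\frac{p_C}\beta=\frac{\lambda_Cp_C}{\ell+1}.$$

Thus $\mathbb E\langle u,\hat g\rangle\ge\sum_C\nu_CE_C$. Since $\lambda_C\le3\beta^{-\ell}$, Cauchy–Schwarz gives

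$$\mathbb E\|\hat g\|^2\le|\mathcal R|r^2\sum_C\lambda_C^2p_CE_C\le\Lambda r^2\sum_C\nu_CE_C,\qquad\Lambda=3(\ell+1)|\mathcal R|\beta^{-\ell}.$$

Let $\Sigma$ be the expected sum of $\sum_C\nu_CE_C$ over the first $T$ rounds. After these rounds, $\mathbb E\langle u,w\rangle\ge\Sigma$. Also $\mathbb E\|w\|^2\le\Lambda r^2\Sigma$, because $\langle w,\hat g\rangle\le0$ in every round. It follows that $\Sigma\le B\sqrt{\Lambda\Sigma}$, so $\Sigma\le\Lambda B^2$. Every mistake has $E_C=1$ at some root, so the expected number of mistakes is at most $\Sigma$. □

An *elimination forest* of $G$ is a rooted forest on $V$ in which every edge of $G$ joins a vertex to one of its ancestors. The treedepth of $G$ is the least height of such a forest.

**Lemma 2.** *(i) An elimination forest of height $\ell$ gives a plan with $d$ regions, height $\ell$ and rate $\rho$.*

*(ii) Suppose $G$ has a path decomposition with bags of size at most $p$, and put $J=\lceil\rho^{-p}\ln(2d)\rceil$. Then $G$ has a plan of rate $\rho^{3p}/2$ and height $\ell\le p(1+\lceil\log_2J\rceil)$, with at most $d\ell J^{2p}$ regions.*

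*Proof.* (i) The region of $v$ consists of $v$ and its descendants. It fires when $v$ and all its ancestors are resolved, and it selects all its children. Independence gives (1).

(ii) Let the bags be $P_1,\dots,P_q$ with $q\le d$, and set $P_0=P_{q+1}=\emptyset$. Let $C(i,j)$ consist of the vertices whose bags all have indices strictly between $i$ and $j$. Then $\partial C(i,j)\subseteq P_i\cup P_j$. Removing some intermediate bags splits $C(i,j)$ into separated sets of the same form. Define the *width* of $C(i,j)$ as $\max_l|P_l\cap C(i,j)|$. We use two kinds of regions and discard empty ones. The root is the sweep region $C(0,q+1)$.

*Sweep regions.* For $C=C(i,j)$, choose milestones $i=i_0<i_1<\dots$, ending at $j$. Here $i_{a+1}$ is the first index after $i_a$ whose bag misses $I_a=P_{i_a}\cap C$. The sets $I_a$ are pairwise disjoint, since the bags containing a vertex are consecutive. Each bag strictly between $i_a$ and $i_{a+1}$ meets $I_a$, so $C(i_a,i_{a+1})$ has smaller width than $C$.

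The children of $C$ are all sets $C(i_a,i_b)$ with $0<b-a\le J$. Call milestone $a$ *open* if $I_a$ is resolved. The first and last milestones are always open, since their sets are empty. The region fires when $P_i\cup P_j$ is resolved and successive open milestones $a<b$ always satisfy $b-a\le J$. It selects the children between successive open milestones.

A run of $J$ milestones that are not open occurs with probability at most $d(1-\rho^p)^J\le1/2$. This event depends only on $C$, which is disjoint from $P_i\cup P_j$. The region therefore fires with probability at least $\rho^{2p}/2$.

*Halving regions.* A set $C(i_a,i_b)$ with $b-a\ge2$ has the children $C(i_a,i_c)$ and $C(i_c,i_b)$, where $c=\lfloor(a+b)/2\rfloor$. It fires and selects both when $P_{i_a}\cup P_{i_c}\cup P_{i_b}$ is resolved. This has probability at least $\rho^{3p}$. A set with $b-a=1$ becomes a new sweep region.

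Every region fires with probability at least $\rho^{3p}/2$, which implies (1). A branch contains at most $p$ sweep regions, each followed by at most $\lceil\log_2J\rceil$ halving regions. A vertex lies in at most $J^2$ children of a sweep region, and in at most one child of a halving region. It therefore lies in at most $\ell J^{2p}$ regions. □

We now obtain the positive parts of Theorem 1. Run (2) for $\lceil\Lambda B^2/\epsilon\rceil$ rounds and return a uniformly random iterate. By Lemma 1, it mislabels at least one dimension with expected probability at most $\epsilon$. Each round takes time $|\mathcal R|$ times a polynomial in the model size.

* In case (a), a depth-first search forest is an elimination forest of bounded height.
* In case (c), recursively removing a balanced bag gives an elimination forest of height at most $(\operatorname{tw}(G)+1)(1+\log_2d)$. For forests, removing centroids gives height at most $1+\log_2d$.
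* In case (b), $p$ is constant and $\log J=O(\log(1/\rho)+\log\log4d)$. Lemmas 1 and 2 bound the mistakes by

$$dB^2\exp\big(O(\log(1/\rho)\log J)\big)\le d^{1+o(1)}B^2\exp\big(O(\log^2(1/\rho))\big).$$

The last step uses $2\log(1/\rho)\log\log4d\le\log^2(1/\rho)+(\log\log4d)^2$.

### 4.2 Lower Bounds

In our hard tasks, the labels on a small connected set would reveal a secret. Whenever that set is observed, we mix in rarer examples that show the same annotation and keep the secret on a neighboring set. We first describe how these sets move.

A *history* $A$ is a sequence of disjoint nonempty vertex sets. Let $\bar A$ be their union, and call $|A|=|\bar A|$ its *level*. Two sets *touch* if they intersect or are joined by an edge.

A *hiding strategy* with budget $t$ and window $L\ge t$ is a prefix-closed family of histories containing the empty history. Each member $A$ comes with sets

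$$H_A\subseteq U_A\subseteq W_A\subseteq V\setminus\bar A,$$

where $H_A$ is nonempty and connected and $|W_A|\le L$. We require two properties.

1. The one-step extensions of $A$ are exactly the histories $(A,D)$ with $D\subseteq W_A$, $D\cap U_A\ne\emptyset$ and $|A|+|D|<t$.
2. For each such extension, $U_{(A,D)}=W_A\setminus D$, and $H_{(A,D)}$ touches $H_A$.

**Lemma 3.** *The path on $2^t-1$ vertices has a hiding strategy with budget $t$ and window $2^t-1$. Some tree on $2^{t-1}$ vertices has one with budget $t$ and window $t^2$.*

*Proof.* On the path, take $U_A=W_A=V\setminus\bar A$ and $H_\emptyset=V$. Let $H_{(A,D)}$ be a longest subpath of $H_A\setminus D$. This divides $|H_A|+1$ by at most $|D|+1\le2^{|D|}$, so $|H_A|+1\ge2^{t-|A|}\ge2$.

For the second claim, use the binomial tree. Its root has rank $t-1$, and a vertex of rank $i$ has one child of each rank $0,\dots,i-1$. Take $H_A=\{v_A\}$, where $v_\emptyset$ is the root and $U_\emptyset=\{v_\emptyset\}$. Let $W_A$ consist of $U_A$ and the children of $v_A$. Let $v_{(A,D)}$ be the highest-ranked child of $v_A$ outside $D$.

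The vertex $v_A$ moves down at each step, so its children lie outside $U_A\cup\bar A$. Since $D$ meets $U_A$, it contains at most $|D|-1$ of these children. By induction, the required child exists and $v_A$ has rank at least $t-1-|A|$. Finally, $|W_A|\le1+t(t-1)\le t^2$. □

The difference between these two windows is what separates chains from trees. Now fix a tree $G$ with a hiding strategy, and an LWE dimension $n\ge2$. Put

$$F=10n^3+1,\quad\Gamma=2LF,\quad\kappa=8tF^2\Gamma,\quad K=32\kappa^2,$$

$$k_0=nF\Gamma^t,\quad Z=4tFk_0,\quad R=5n^3Z,\quad\theta=K^{-t}/4.$$

The quantities in the first row are $(nL)^{O(1)}$, and $k_0,Z,R,1/\theta$ are $(nL)^{O(t)}$.

#### Combs

We build a forest of *nodes*. Each node $\sigma$ has a history $A_\sigma$, a level $|\sigma|=|A_\sigma|$, a tag in $\{1,\dots,n\}$, and an integer position $j_\sigma\in[-R,R]$. Write $H_\sigma$ for $H_{A_\sigma}$.

For each tag $c$, create a *top node* with empty history at each position congruent to $c$ modulo $Z$. These nodes form a *top comb*, which has period $Z$ and empty history.

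For each node $\sigma$ and each one-step extension $A'$ of $A_\sigma$, choose an integer period $\tau\in[Z,2Z)$. Create a child of $\sigma$ at every position other than $j_\sigma$ that is congruent to $j_\sigma$ modulo $\tau$. These children have history $A'$ and inherit the tag of $\sigma$. Together with $\sigma$, they form a *comb* with period $\tau$ and history $A'$.

Each comb has at most $F$ members. A node has at most $2^{g-1}(LF)^g\le\Gamma^g$ descendants whose level exceeds its own by $g\ge1$. Hence there are at most $k_0$ nodes and at most $k_0$ combs.

**Lemma 4.** *The periods can be chosen so that all positions are distinct and the following holds. If neither of $\sigma',\sigma''$ is an ancestor of the other, and they have a lowest common ancestor $\sigma$, then*

$$|j_{\sigma'}-j_{\sigma''}|\ge R\,\kappa^{-(\min(|\sigma'|,|\sigma''|)-|\sigma|)}.$$

*Proof.* Create the combs in nondecreasing order of the levels of their histories. Consider a new comb at a node $\sigma_0$. Forbid all existing positions. In addition, let $\sigma$ range over $\sigma_0$ and its ancestors, at most $t$ nodes in all. For each existing descendant of $\sigma$ at level $|\sigma|+g$ with $g\ge1$, forbid the integers within $R\kappa^{-g}$ of its position. The number of forbidden integers is at most

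$$k_0+t\sum_{g=1}^{t-1}\Gamma^g(2R\kappa^{-g}+1)\le2tk_0+\frac{4tR\Gamma}{\kappa}\le\frac{3Z}{4F}.$$

The new positions have the form $j_{\sigma_0}+i\tau$, for fewer than $F$ nonzero integers $i$. For each $i$, this expression is injective in $\tau$. So at most $3Z/4$ of the $Z$ periods produce a forbidden position, and we choose another one.

No existing node has a higher level than the new nodes, so this handles all pairs with one new member. Two new nodes are at distance at least $Z\ge R/\kappa$. □

#### Labels and Scores

Define a labeling $y(\sigma)$ as follows. Its value at $v$ consists of the tag of $\sigma$ and the list of nodes $\sigma'$, among $\sigma$ and its ancestors, with $v\in H_{\sigma'}$. Let $\mathcal C_v$ be the set of values that occur at $v$. Then $n\le|\mathcal C_v|\le k_0$. All members of a comb with history $A$ have the same labels outside $H_A$.

**Lemma 5.** *There are vertex and edge scores, each a polynomial of degree at most two in a real variable $s$ with coefficients of size $(nL)^{O(t)}$, with the following property. If $|s|\le R$ and $|s-j_\sigma|\le\theta$, then $y(\sigma)$ outscores every other labeling by at least $1/2$.*

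*Proof.* For each non-top node, fix a vertex of its set $H$ and an equal or adjacent vertex of its parent's set $H$. Call a labeling *legal* if it satisfies three local rules.

1. Adjacent vertices have equal tags.
2. For each edge inside $H_{\sigma'}$, the node $\sigma'$ is listed at both ends or at neither.
3. If a non-top node is listed at its first fixed vertex, then its parent is listed at the second.

Each $y(\sigma')$ is legal. In a legal labeling, a listed node $\sigma'$ is listed throughout $H_{\sigma'}$, and the set $\mathcal T$ of listed nodes is closed under taking parents. Every value at a vertex of $H_\emptyset$ lists exactly one top node, whose tag it carries. So $\mathcal T$ is a tree, and it determines the labeling. If $\mathcal T$ has a single leaf $\sigma'$, the labeling is $y(\sigma')$.

Put $f_{\sigma'}=-K^{|\sigma'|}(s-j_{\sigma'})^2$. At one fixed vertex of $H_{\sigma'}$, award $f_{\sigma'}-f_{\operatorname{parent}(\sigma')}$ if $\sigma'$ is listed there, omitting the second term for top nodes. These awards total at most $8k_0R^2K^t$ in absolute value. Charge $9k_0R^2K^t$ at every vertex or edge that violates a rule. Illegal labelings then score at most $-1$.

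A legal labeling scores

$$\sum_{\sigma'\in\mathcal T}(1-c_{\sigma'})f_{\sigma'},\tag{4}$$

where $c_{\sigma'}$ is the number of children of $\sigma'$ in $\mathcal T$. In particular, $y(\sigma)$ scores $f_\sigma\ge-K^t\theta^2\ge-1/16$. Every other $y(\sigma')$ scores at most $-9/16$, because the positions are distinct integers.

Suppose finally that $\mathcal T$ branches. Order its leaves by the distance of their positions from $s$, breaking ties arbitrarily. At a branching node $\omega$, take the first leaf under each child. Let $\lambda^*$ be the first of these, and assign the other $c_\omega-1$ to $\omega$. No leaf is assigned twice.

For a leaf $\lambda$ assigned to $\omega$, put $g=|\lambda|-|\omega|\ge1$. Lemma 4 gives

$$|s-j_\lambda|\ge\tfrac12|j_\lambda-j_{\lambda^*}|\ge\tfrac12R\kappa^{-g}.$$

Since $K=32\kappa^2$, we get $f_\lambda\le-8R^2K^{|\omega|}$, whereas $|f_\omega|\le4R^2K^{|\omega|}$. The assigned leaves thus outweigh all positive terms of (4), and the score is at most $-4R^2$. □

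#### The Reduction

**Lemma 6.** *There is an absolute constant $c_0$ such that the following holds with $\Xi=(nL)^{c_0}$. Suppose a learner uses $T$ examples and time $T'$, where $1\le T\le(\rho\Xi)^{-t}$. Suppose its expected Hamming loss is at most $1/2$ on all $(B,\rho)$-tasks over $G$ with*

$$m=(n+1)^2,\qquad k\le\Xi^t,\qquad B=d\,\Xi^t,$$

*and $O(\log(T\Xi^t))$ bits per input coordinate. Then, for some prime $Q\in[n^3,T\Xi^t]$, a circuit of size $\operatorname{poly}(d,T',\Xi^t)$ distinguishes LWE samples from uniform with advantage $1/2-O(1/n)$.*

*Proof.* Take $c_0$ large. Since $\rho\Xi\le1$, we have $L\rho\le1/2$ and $F\Gamma\rho\le1/2$. Put

$$M=4nZ,\qquad\alpha=\frac{\theta}{8k_0Z},\qquad N_0=\lceil n(T+1)/\alpha\rceil,$$

and choose a prime $Q\in[10n^3N_0,20n^3N_0]$. Fix a secret $z\ne0$, which excludes an event of probability $2^{-\Omega(n)}$.

*The task.* For $X$ in the box $\{0,\dots,QM-1\}^n$, put

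$$s(X)=\langle z,X\rangle/Q,\qquad x=\big(1,X/(QM)\big)^{\otimes2}.$$

Then $|s(X)|\le n^2M<R-1$. Draw $X$ uniformly, and form $O\subseteq V$ by including each vertex independently with probability $\rho$. Condition on the event $\mathcal A$ that some node $\sigma$ satisfies

$$|s(X)-j_\sigma|\le\theta\quad\text{and}\quad\bar A_\sigma\subseteq O.$$

This node is determined by $X$. Let $Y=y(\sigma)$. Set $S_v=\{Y_v\}$ for $v\in O$, and $S_v=\mathcal C_v$ otherwise.

Given $x$, the vertices of $\bar A_\sigma$ are always resolved, and the others are resolved independently with probability $\rho$. Quadratics in $s(X)$ are linear in $x$. Doubling the scores of Lemma 5 therefore gives the margin condition, with both $\|u\|$ and $r$ at most $\sqrt d\,(nL)^{O(t)}$. So the learner's guarantee applies to this task.

*Covering the task by combs.* Say that $O$ *fits* a comb with history $A$ if $\bar A\subseteq O$ and $O\cap U_A=\emptyset$. Since $H_A\subseteq U_A$, all members of that comb then yield the same candidate sets.

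Consider a node $\sigma$ with history $A$. A set $O$ can fit a comb containing $\sigma$ only if $\bar A\subseteq O$. Given this inclusion, $O$ fits the comb in which $\sigma$ was created exactly when $O\cap U_A=\emptyset$. It fits the comb created at $\sigma$ for $(A,D)$ exactly when $O\cap W_A=D$. These cases are mutually exclusive, and there are no other combs containing $\sigma$.

Call the example *exposed* if no case applies. This forces $|O\cap W_A|\ge t-|A|$. Before conditioning on $\mathcal A$, the probability of an exposed example is therefore at most

$$\max_A\rho^{|A|}(L\rho)^{t-|A|}\le(L\rho)^t.\tag{5}$$

*Simulation.* One trial uses a fresh challenge sample $(a,b)$, with entries in $\{0,\dots,Q-1\}$.

1. Choose a uniformly random comb, with period $\tau$ and positions congruent to $j$. Draw $O$ with independent inclusion probabilities $\rho$. Reject unless $O$ fits the comb.
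2. Set $X_i=\tau(a_i+Q\xi_i)+\zeta_i$, with $\xi_i$ uniform in $\{0,\dots,\lceil M/\tau\rceil-1\}$ and $\zeta_i$ uniform in $\{0,\dots,\tau-1\}$. Reject unless $X$ lies in the box. Then continue only with probability $1/(2\pi_\tau)$, where $\pi_\tau=(M/(\tau\lceil M/\tau\rceil))^n$.
3. Accept if $\tau b/Q$ is within $\theta$ of $j+\tau\mathbb Z$. Output $x$, the candidate sets determined by the comb and $O$, and the comb's tag.

In step 2, $X$ is uniform on a larger box, and $\pi_\tau$ is its probability of lying in ours. Even given $(a,b)$, this probability is at least $(1-\tau/M)^n\ge1/2$. So step 2 passes with probability exactly $1/2$, and with probability at least $1/4$ given $(a,b)$.

Under both challenge distributions, $b$ is uniform. The condition in step 3 thus holds with probability between $\theta/\tau$ and $3\theta/\tau$. A top comb is chosen with probability at least $1/k_0$, and $O$ fits it with probability at least $1/2$. Hence a trial accepts with probability at least $\alpha$.

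The distinguisher runs $N_0$ trials and outputs 0 if fewer than $T+1$ accept. By Markov's inequality, this has probability at most $1/n$. Otherwise it trains the learner on the first $T$ accepted examples and evaluates the result on the next one, stopping after time $T'$. It outputs 1 if the predicted label at a uniformly random vertex carries that example's tag. All random choices can be implemented with negligible error.

*LWE samples.* Define an *ideal* trial by using $s(X)$ in place of $\tau b/Q$ in step 3. Each unexposed example belongs to exactly one fitting comb. So an accepted ideal trial has exactly the law of the task conditioned on not being exposed. Moreover,

$$s(X)\equiv\frac{\tau b}Q+\frac{\langle z,\zeta\rangle-\tau e}{Q}\pmod\tau,$$

and the last fraction has absolute value at most $2n^2\tau/Q$. The real and ideal decisions can therefore differ only if $b$ is within $2n^2$ of one of two points modulo $Q$. This has probability at most $10n^2/Q$ per trial, and at most $1/n$ over all trials.

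In particular, an ideal trial accepts with probability at least $\alpha/2$, which implies $\Pr[\mathcal A]\ge\alpha/2$. By (5), the probability that $T+1$ examples of the task include an exposed one is at most $2(T+1)(L\rho)^t/\alpha\le1/n$. The simulated examples are thus within total variation distance $O(1/n)$ of genuine ones. A correct label carries the correct tag, so the distinguisher outputs 1 with probability at least $1/2-O(1/n)$.

*Uniform samples.* Now an accepted $X$ is uniform on the box and independent of the comb. The probability of each comb is proportional to the probability that $O$ fits it, times the probability of the condition in step 3.

For a top comb, this product is at least $\theta/(2Z)$. For a comb whose history has level $g$, it is at most $3\rho^g\theta/Z$. The combs of any one tag therefore contribute at most

$$\frac{3\theta}Z\Big(1+F\sum_{g\ge1}(\Gamma\rho)^g\Big)\le\frac{6\theta}Z.$$

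There are $n$ top combs, so each tag has probability at most $12/n$. The test tag is independent of the test input and the training data. Hence the distinguisher outputs 1 with probability at most $12/n$. □

It remains to choose parameters. Suppose that one of the excluded prices is attainable. Let $t\to\infty$, and take $n=t^{\lceil3/\delta\rceil}$ and $\epsilon=1/2$. All bit lengths below are at most $n$. The constants $c_1,c_2,c_3$ do not depend on the integer $C$, which we choose last.

For case (b), use the path of Lemma 3 and $\rho=2^{-Ct}$. For large $t$, we have $\Xi\le2^{2c_0t}$. The learner's polynomial factor is at most $2^{c_1t^2}$, and its price is $2^{o(t^2)}$. Its time and sample size are therefore at most $2^{(c_1+1)t^2}$. This is below $(\rho\Xi)^{-t}$ if $C\ge c_1+2c_0+2$.

For case (c), use the binomial tree and $\rho=t^{-C}$. Here $\Xi=t^{c_2}$, the polynomial factor is at most $t^{c_3t}$, and $f(\rho)\le t^t$ for large $t$. Since $\log_2d<t$, the time and sample size are at most $t^{(c_3+1+(1-\eta)C)t}$. This is below $(\rho\Xi)^{-t}=t^{(C-c_2)t}$ if $\eta C\ge c_2+c_3+2$.

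In both cases, Lemma 6 gives a distinguisher whose size and modulus are $2^{O(t^2)}\le2^{n^\delta}$. This contradicts the assumption and completes the proof of Theorem 1. □

### 4.3 Further Discussion

#### Remarks on the Bounds

The lower bounds constrain sample size as well as time. Apart from bounding the number of examples, the proof needs only a running time of $2^{\operatorname{poly}(t)}$, with $n$ a suitably larger power of $t$. So the excluded sample sizes remain impossible for learners whose time is quasi-polynomial in those sizes, although ERM needs only a factor $1/\rho$.

The hard tasks use class spaces of size quasi-polynomial in $d$. They also use rates that tend to zero, inverse polylogarithmically in $d$ for trees. We do not prove matching lower bounds for fixed $k$ or fixed $\rho$. The upper bounds hold for all $k$ and $\rho$, but they need a margin.

#### Relation to the Ambiguity Degree

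Suppose the labels are binary and the candidate sets are conditionally independent. Then ambiguity degree at most $\gamma$ [Cour *et al.*, 2011] means that each dimension is resolved with probability at least $1-\gamma$. Theorem 1 thus gives polynomial-time learning on every bounded-treewidth class for every constant $\gamma<1$.

The same holds for any fixed $k$ when distractors appear independently with unknown probabilities at most $\gamma$, since each dimension is then resolved with probability at least $(1-\gamma)^{k-1}$. Annotators who never resolve certain labels are outside our model.

#### Practical Implementation

Update (2) needs only an inference routine and a lower bound on the resolution probabilities. The proof of Lemma 1 also applies when $(x,Y)$ is chosen adversarially, provided the margin holds for a common $u$ and $r$, and the resolution condition holds given the past. On a chain, the root of the plan resembles the usual step of completing the annotation and updating. The remaining regions supply the correction that guarantees convergence.

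## 5 Conclusion

We classified the cost of learning large-margin models from multi-dimensional partial labels over all minor-closed classes of bounded treewidth. The cost is governed by whether the class excludes a path, excludes only a tree, or excludes neither. A single reweighted perceptron attains all three bounds. Under subexponential LWE, the exponents in the two superpolynomial cases are optimal up to constant factors, and the leading constant for trees is optimal as well.

## References

[Applebaum *et al.*, 2009] B. Applebaum, D. Cash, C. Peikert, and A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. In *CRYPTO*, 2009.

[Barahona, 1982] F. Barahona. On the computational complexity of Ising spin glass models. *J. Phys. A*, 15, 1982.

[Blumer *et al.*, 1989] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36, 1989.

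[Bodlaender, 1996] H. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.*, 25, 1996.

[Bruna *et al.*, 2021] J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. In *STOC*, 2021.

[Cabannes *et al.*, 2020] V. Cabannes, A. Rudi, and F. Bach. Structured prediction with partial labelling through the infimum loss. In *ICML*, 2020.

[Caramanis *et al.*, 2026] C. Caramanis, A. Kalavasis, and A. Kouridakis. Statistical obstructions and algorithms in learning with partial missingness. arXiv:2612.36050.

[Chen and Müller, 2013] H. Chen and M. Müller. The fine classification of conjunctive queries and parameterized logarithmic space complexity. In *PODS*, 2013.

[Collins, 2002] M. Collins. Discriminative training methods for hidden Markov models: Theory and experiments with perceptron algorithms. In *EMNLP*, 2002.

[Cour *et al.*, 2011] T. Cour, B. Sapp, and B. Taskar. Learning from partial labels. *JMLR*, 12, 2011.

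[Diakonikolas *et al.*, 2017] I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

[Diakonikolas *et al.*, 2022] I. Diakonikolas, D. Kane, P. Manurangsi, and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. In *NeurIPS*, 2022.

[Fernandes and Brefeld, 2011] E. Fernandes and U. Brefeld. Learning from partially annotated sequences. In *ECML PKDD*, 2011.

[Huang *et al.*, 2012] L. Huang, S. Fayong, and Y. Guo. Structured perceptron with inexact search. In *NAACL*, 2012.

[Kakade and Langford, 2002] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

[Kou *et al.*, 2026] Y. Kou, Y. Wang, and R. Meka. Learning with erasures. arXiv:2612.39885.

[Liu and Dietterich, 2014] L.-P. Liu and T. Dietterich. Learnability of the superset label learning problem. In *ICML*, 2014.

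[Lou and Hamprecht, 2012] X. Lou and F. Hamprecht. Structured learning from partial annotations. In *ICML*, 2012.

[Nešetřil and Ossona de Mendez, 2012] J. Nešetřil and P. Ossona de Mendez. *Sparsity: Graphs, Structures, and Algorithms*. Springer, 2012.

[Read *et al.*, 2014] J. Read, C. Bielza, and P. Larrañaga. Multi-dimensional classification with super-classes. *IEEE TKDE*, 26, 2014.

[Regev, 2009] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 56, 2009.

[Robertson and Seymour, 1983] N. Robertson and P. Seymour. Graph minors I: Excluding a forest. *J. Combin. Theory B*, 35, 1983.

[Robertson and Seymour, 1986] N. Robertson and P. Seymour. Graph minors V: Excluding a planar graph. *J. Combin. Theory B*, 41, 1986.

[Seymour and Thomas, 1993] P. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory B*, 58, 1993.

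[Tiegel, 2023] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. In *COLT*, 2023.

[Verchand *et al.*, 2026] K. Verchand, A. Pensia, S. Haque, and R. Kuditipudi. High-dimensional estimation with missing data: Statistical and computational limits. arXiv:2603.16712.

[Wang *et al.*, 2020] H. Wang, W. Liu, Y. Zhao, T. Hu, K. Chen, and G. Chen. Learning from multi-dimensional partial labels. In *IJCAI*, 2020.
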